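# A Dimension That Determines the Sample Complexity of Agnostic Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples are needed to learn a given hypothesis class $\mathcal H$ robustly against a given family $U$ of perturbation sets? In the agnostic setting, the known upper and lower bounds for a fixed pair $(\mathcal H,U)$ can be arbitrarily far apart. We introduce a parameter $\mathsf{ns}(\mathcal H,U)$, the *no-signalling dimension*. A pair is robustly learnable if and only if $\mathsf{ns}$ is finite, and every nontrivial learnable pair has agnostic sample complexity
$$\Theta\left(\frac{\mathsf{ns}+\log(1/\delta)}{\epsilon^2}\right)$$
for all sufficiently small $\epsilon$, with universal constants. For properly learnable pairs, we show that $\mathsf{ns}$ equals the robust shattering dimension $\mathsf{rs}$. When the robust VC dimension $\mathsf{rv}$ is finite, we obtain the bound $O\big((\mathsf{rs}+\log(1/\delta))/\epsilon^2+\mathsf{rv}\log(1/\epsilon)/\epsilon\big)$ at every accuracy. Without proper learnability, $\mathsf{ns}$ can be arbitrarily larger than $\mathsf{rs}$, even for VC classes on the real line.

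## 1 Introduction

An adversarially robust classifier must label every perturbation $u\in U_x$ of a test point $x$ correctly. A robust learning problem is therefore a pair: a hypothesis class $\mathcal H$ and a family of robustness regions $U=\{U_x\}$. Its difficulty depends on both members. Montasser, Hanneke and Srebro (2019) showed that robust empirical risk minimization (RERM) can fail on VC classes. Bhattacharjee, Hopkins, Kumar, Yu and Chaudhuri (2023) showed that it can fail even on bounded halfspaces, and they asked for an understanding of robust learning that treats $\mathcal H$ and $U$ jointly.

The worst case over $U$ has recently been settled. Montasser (2026) and Hanneke and Shaeiri (2026) proved bounds linear in the VC dimension $\mathsf{vc}$ of $\mathcal H$, and the latter obtained $O((\mathsf{vc}+\log(1/\delta))/\epsilon^2)$ in the agnostic setting. For a particular $U$, however, $\mathsf{vc}$ is not a lower bound, and it may be infinite for an easy pair.

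Much less is known about a fixed pair. Montasser, Hanneke and Srebro (2022) characterized learnability by a parameter $\mathfrak D$, which places the agnostic sample complexity between $\Omega(\mathfrak D/\epsilon)$ and $\tilde O(\mathfrak D/\epsilon^2)$. The known lower bound of order $1/\epsilon^2$ is $\Omega(\mathsf{rs}/\epsilon^2)$, where $\mathsf{rs}$ is the robust shattering dimension (Montasser et al., 2019). This leaves a basic question: *which parameter of $(\mathcal H,U)$ plays the role that the VC dimension plays in agnostic learning?*

We answer it with the no-signalling dimension $\mathsf{ns}$ (Definition 7). Informally, it is the number of independent coins whose biases a learner can be forced to estimate. Write $m(\epsilon,\delta)$ for the optimal agnostic sample complexity of the pair.

**Theorem 1 (Sample complexity of every pair).** *There are universal constants $c_0,C>0$ such that the following holds for every pair $(\mathcal H,U)$. The pair is robustly learnable if and only if $\mathsf{ns}<\infty$. If $\mathsf{ns}=0$, no examples are needed. If $1\le \mathsf{ns}<\infty$, there is $\epsilon_0=\epsilon_0(\mathcal H,U)>0$ such that for all $\epsilon\le\epsilon_0$ and $\delta\le c_0$,*
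$$c_0\,\frac{\mathsf{ns}+\ln(1/\delta)}{\epsilon^2}\;\le\; m(\epsilon,\delta)\;\le\; C\,\frac{\mathsf{ns}+\ln(1/\delta)}{\epsilon^2}.$$

The theorem uses no tolerance, geometry, or finiteness of $\mathsf{vc}$. Its lower bound and the upper bound of Hanneke and Shaeiri imply $\mathsf{ns}=O(\mathsf{vc})$. There is no bound in the other direction.

For pairs that can be learned properly, the answer is simpler.

**Theorem 2 (Properly learnable pairs).**

1. *If $(\mathcal H,U)$ is properly learnable in the realizable case, then $\mathsf{ns}=\mathsf{rs}$.*
2. *If the robust VC dimension $\mathsf{rv}$ is finite, then for all $\epsilon,\delta\in(0,1/2)$,*
$$m(\epsilon,\delta)=O\left(\frac{\mathsf{rs}+\log(1/\delta)}{\epsilon^2}+\frac{\mathsf{rv}\,\log(1/\epsilon)}{\epsilon}\right).$$

Thus the 2019 lower bound is asymptotically tight for every properly learnable pair. Part 2 covers all pairs on which every RERM succeeds. It improves the uniform convergence bound $O(\mathsf{rv}/\epsilon^2)$ by moving $\mathsf{rv}$ into a lower-order term.

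One might expect $\mathsf{rs}$ to be the answer for all pairs, since the analogous Natarajan dimension gives the leading term in multiclass learning (Cohen et al., 2025). This is false.

**Theorem 3 (Separations).** *Let $X=\mathbb R$ and $U_x=[x-1,x+1]$, and let $k\ge1$.*

1. *There is a class with $\mathsf{vc}\le k+1$, $\mathsf{rs}=1$ and $\mathsf{ns}\ge k$.*
2. *There is a class with $\mathsf{rs}=1$, $\mathsf{rv}\le k$ and $m(\epsilon,1/3)\ge k/(64\epsilon)$ for all $\epsilon\le 1/8$.*

Part 2 shows that the second term in Theorem 2 is necessary up to its logarithm. It also shows that $\epsilon_0$ in Theorem 1 must depend on the pair.

Several questions remain. Our learners are improper, and we make no claim of computational efficiency. Theorem 2 gives a necessary condition for proper learnability, namely $\mathsf{ns}=\mathsf{rs}$, but not a characterization. It would also be interesting to have a scale-sensitive version of $\mathsf{ns}$ that describes the range $\epsilon>\epsilon_0$.

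## 2 Related Work

The closest works are those cited above. Cullina et al. (2018) introduced the robust VC dimension. Bounds on it for finite regions appear in Attias et al. (2019) and Bhattacharjee et al. (2023), and can be substituted into Theorem 2. Ashtiani et al. (2023) and Bhattacharjee et al. (2023) relax the benchmark by a tolerance, whereas we keep the original benchmark. Theorem 3(1) concerns the *rate* for learnable pairs. The question of what characterizes learnability was first answered by Montasser et al. (2022).

In multiclass learning, pseudo-cubes characterize learnability (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022). The agnostic sample complexity is $\tilde\Theta(\mathrm{Nat}/\epsilon^2+\mathrm{DS}/\epsilon)$ (Cohen et al., 2025; Pabbaraju, 2026). That result suggested the form of Theorem 2. Its proof shortens the list of candidate labels, which gives nothing when there are only two labels.

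Our dimension uses the adjacency relation of the global one-inclusion graph (Montasser et al., 2022), applied to samples that need not be realizable. Its name and the construction in Theorem 3 come from the no-signalling boxes of Popescu and Rohrlich (1994).

We also use several known techniques:

- Matchings between conflicting examples describe the optimal robust risk (Bhagoji et al., 2019; Pydi and Jog, 2020).
- Realizable learners yield finite covers (David et al., 2016; Hopkins et al., 2022).
- Partial concept classes can be disambiguated (Alon et al., 2021). Zou (2026) uses chaining to obtain optimal agnostic rates for them.
- Distant near-minimizers can be combined into a better predictor, as in aggregation (Audibert, 2007).
- A real-valued score can be rounded by learning a threshold, as in Hanneke and Shaeiri (2026).

## 3 Preliminaries

Let $X$ be a set, let $\mathcal H$ be a nonempty set of classifiers $X\to\{\pm1\}$, and let $U_x\subseteq X$ be nonempty for each $x\in X$. A classifier $f$ is **correct** on an example $z=(x,y)$ if $f\equiv y$ on $U_x$. The robust loss $\ell(f,z)$ is $0$ in this case and $1$ otherwise.

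A set of examples is **realizable** if some $h\in\mathcal H$ is correct on all of them. Two examples **conflict** if their labels differ and their regions intersect. No classifier is correct on two conflicting examples.

For a distribution $\mathcal D$ on examples, put
$$L(f)=\mathbb E\,\ell(f,z),\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}L(h),\qquad \operatorname{dist}(f,g)=\Pr[\ell(f,z)\ne\ell(g,z)].$$
Hats denote empirical estimates, and $C$ denotes universal constants that may change between uses. To avoid measurability questions, we take distributions to be countably supported. The proofs apply to other distributions whenever the functions involved are measurable.

### 3.1 Robust PAC-learning

**Definition 4.** The **sample complexity** $m(\epsilon,\delta)$ is the least $n$ for which some learner, given $n$ independent examples from any $\mathcal D$, outputs $f$ with $L(f)\le\mathrm{OPT}+\epsilon$ with probability at least $1-\delta$. The learner may be randomized. The pair is **robustly learnable** if $m(\epsilon,\delta)$ is always finite. A learner is **proper** if its output lies in $\mathcal H$. The **realizable case** is the restriction to distributions with realizable support.

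**Definition 5.** The **robust shattering dimension** $\mathsf{rs}$ is the supremum of the $k$ for which there are conflicting pairs $(z_c^{+},z_c^{-})$, $c\in[k]$, such that every choice of one example from each pair is realizable. The **robust VC dimension** $\mathsf{rv}$ is the VC dimension of $\{\ell(h,\cdot):h\in\mathcal H\}$.

Clearly $\mathsf{rs}\le\min(\mathsf{vc},\mathsf{rv})$, and the gap can be large. For affine halfspaces in $\mathbb R^d$, with $U_x$ the segment from $0$ to $x$, we have $\mathsf{rs}=1$ and $\mathsf{vc},\mathsf{rv}\ge d$.

Every RERM learns if and only if $\mathsf{rv}<\infty$. Sufficiency is uniform convergence. For necessity, take the uniform distribution on $2n$ examples shattered by the loss class. An RERM may err on all the examples it has not seen.

### 3.2 Scores

A **score** is a function $\psi:X\to[-1,1]$. Its margin on $z=(x,y)$ is $M(\psi,z)=\inf_{u\in U_x}y\psi(u)$, and we write $M(\psi)=\mathbb E\,M(\psi,z)$. Let $\psi^\theta$ be the classifier that predicts $+1$ exactly where $\psi>\theta$. Let $\Theta_q$ consist of the midpoints of $q$ equal subintervals partitioning $[-1,1]$.

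**Lemma 6.** *Some $\theta\in[-1,1]$ satisfies $L(\psi^\theta)\le(1-M(\psi))/2$. Some $\theta\in\Theta_q$ satisfies this with an additional $1/q$ on the right.*

*Proof.* The classifier $\psi^\theta$ is correct on $z=(x,y)$ whenever $y\theta<M(\psi,z)$. For uniform $\theta\in[-1,1]$, this has probability $(1+M(\psi,z))/2$. For uniform $\theta\in\Theta_q$, the probability is smaller by at most $1/q$. Average over $z$. ∎

## 4 The No-Signalling Dimension

We consider $k\times N$ arrays $a=(a_p)$ of examples, indexed by positions $p=(c,i)$. Two arrays are **$p$-neighbors** if their entries at $p$ conflict and all their other entries agree.

**Definition 7.** An array is **shattered** if, for every $g\in\{\pm1\}^k$, the entries $a_{c,i}$ whose label is $g_c$ form a realizable set.

A **$(k,N,\xi)$-box** is a finitely supported distribution $\mu$ on shattered $k\times N$ arrays with the following property. For each position $p$, there is a coupling $(A,A')$ of $\mu$ with itself under which $A$ and $A'$ are $p$-neighbors with probability at least $1-\xi$.

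The **no-signalling dimension** $\mathsf{ns}$ is the supremum of the $k\ge1$ for which $(k,N,\xi)$-boxes exist for all $N\ge1$ and $\xi>0$. It is $0$ if there is no such $k$.

Each row represents $N$ tosses of one coin. Shattering says that $\mathcal H$ can bet on either side of each coin. The coupling says that one toss can be reversed without leaving a trace in the other entries.

Deleting a row of a box gives a box. We also have $\mathsf{rs}\le\mathsf{ns}$: given robustly shattered pairs, fill row $c$ with independent uniform choices from $\{z_c^+,z_c^-\}$.

### 4.1 The lower bound

We first show that a few entries of a box do not help in predicting the rest.

**Lemma 8.** *Let $1\le k\le\mathsf{ns}$, $n\ge0$ and $\zeta>0$. There is a box $\mu$ on $k\times N$ arrays, for some $N$, with the following property. Let $I$ be any set of at most $n$ positions, and let the classifier $f$ be any function of $A_I$. With probability at least $1-\zeta$ over $A\sim\mu$, $f$ is correct on at most $(1/2+\zeta)N$ entries of each row.*

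*Proof.* Take a $(k,N,\xi)$-box. For a set $E$ of positions disjoint from $I$, let $P(E)$ be the probability that $f$ is correct at all positions in $E$.

Let $p\in E$. Two $p$-neighbors yield the same $f$ and agree on $E\setminus\{p\}$, and $f$ cannot be correct at $p$ in both. The coupling at $p$ therefore gives $2P(E)\le P(E\setminus\{p\})+2\xi$. By induction, $P(E)\le2^{-|E|}+2\xi$.

Let $F_c$ be the fraction of row $c$ on which $f$ is correct. Sampling $q$ positions of the row with replacement gives
$$\mathbb E F_c^q\le 2^{-q}+2\xi+q(q+n)/N.$$
Choose $q$ with $2k(1+2\zeta)^{-q}\le\zeta$. Then choose $N$ and $\xi$ so that the right side is at most $2^{1-q}$. Markov's inequality and a union bound over the rows finish the proof. ∎

**Proposition 9.** *For a universal $c_0>0$, all integers $1\le k\le\mathsf{ns}$ and all $\epsilon,\delta\le c_0$, we have $m(\epsilon,\delta)\ge c_0(k+\ln(1/\delta))/\epsilon^2$.*

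*Proof.* Ordinary agnostic learning of all functions on $[k]$ requires $\Omega((k+\ln(1/\delta))/\epsilon^2)$ examples (Anthony and Bartlett, 1999, Theorem 5.2). We turn a robust learner using $n$ examples into such a learner, with parameters $(4\epsilon,2\delta)$.

Set $\zeta=3^{-n-1}\min(\epsilon,\delta)$ and draw $A$ from the box of Lemma 8. Call $A$ *balanced* if each row has at least $(1/2-\zeta)N\ge N/3$ entries of each label. Applying the lemma to the two constant classifiers shows that $A$ is balanced with probability at least $1-2\zeta$. If it is not, the reduction gives up.

Given examples from a distribution $Q$ on $[k]\times\{\pm1\}$, replace each $(c,y)$ by a uniformly random entry of row $c$ with label $y$. Run the robust learner on the result, obtaining $f$. Let $g$ be a Bayes classifier for $Q$. Since $A$ is shattered, $\mathrm{OPT}\le\operatorname{err}_Q(g)$. Hence $L(f)\le\operatorname{err}_Q(g)+\epsilon$ except with probability $\delta$.

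Compare this sampling with a process that chooses rows in the same way but chooses positions uniformly within rows. The latter is independent of $A$, so Lemma 8 applies to it. For balanced $A$, any sequence of positions is at most $3^n$ times as likely under our sampling. Thus, except with probability $3^n\zeta$, $f$ is correct on at most $(1/2+\zeta)N$ entries per row.

Let $a_c^y$ be the fraction of the label-$y$ entries of row $c$ on which $f$ is correct. On the events above,
$$a_c^++a_c^-\le\frac{1+2\zeta}{1-2\zeta}\le1+6\zeta.$$
Consider the randomized rule that predicts $y$ at $c$ with probability $(1+a_c^y-a_c^{-y})/2\ge a_c^y-3\zeta$. Its error is at most $L(f)+3\zeta\le\operatorname{err}_Q(g)+2\epsilon$. Predicting its more likely label at most doubles the excess over the Bayes error. The total failure probability is at most $\delta+2\zeta+3^n\zeta\le2\delta$. ∎

## 5 Learning Pairs of Finite Dimension

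Assume that $d=\mathsf{ns}$ satisfies $1\le d<\infty$, and put $k=d+1$. Fix $N$ and $\xi\in(0,1)$ for which no $(k,N,\xi)$-box exists, and set
$$B=kN,\qquad \gamma_0=\xi/(4B).$$
The symbol $\Lambda$ denotes constants that may depend on the pair, but never on $\mathcal D$, $\epsilon$ or $\delta$.

The proof rests on a dichotomy. If the near-optimal hypotheses have the covering numbers of a class of VC dimension $d$, chaining gives the desired rate. Otherwise, we can combine them into a classifier that beats every hypothesis.

### 5.1 Weak predictors and covers

**Lemma 10.** *There are scores $\psi_{p,b}$, indexed by a position $p$ and an array $b$ with entry $p$ missing, such that every shattered array $a$ satisfies*
$$\sum_p M(\psi_{p,a_{-p}},a_p)\ge\xi.$$

*Proof.* Call numbers $w_p(a)\in[-1,1]$ *feasible* if $w_p(a)+w_p(a')\le0$ for all $p$-neighbors $a,a'$. Let $V$ be a finite set of shattered arrays, and let $\mu$ be a distribution on $V$. Since $\mu$ is not a box, the coupling condition fails at some $p$.

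The graph of $p$-neighbors on $V$ is bipartite, with sides given by the label at $p$. A fractional matching of value $\nu$, with vertex capacities $\mu$, yields a coupling in which neighbors have probability $2\nu$. To obtain it, put each edge's weight on both orderings of that edge, and put the remaining mass on the diagonal. Hence $\nu<(1-\xi)/2$.

By max-flow min-cut, there is an independent set of mass greater than $(1+\xi)/2$. Let $w_p$ be $1$ on this set and $-1$ elsewhere, and let $w_{p'}=0$ for $p'\ne p$. This $w$ is feasible, and $\mathbb E_\mu\sum_{p'}w_{p'}(A)\ge\xi$.

The minimax theorem now gives a single feasible $w$ with $\sum_pw_p(a)\ge\xi$ for all $a\in V$. Each constraint is closed and involves finitely many variables. By Tychonoff's theorem, such a $w$ exists on the set of all shattered arrays. Define
$$\psi_{p,b}(u)=\sup\{w_p(a): a\text{ shattered},\ a_{-p}=b,\ a_p=(x,+1),\ u\in U_x\},$$
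with value $-1$ if the set is empty.

If $a_p$ is positive, then $M(\psi_{p,a_{-p}},a_p)\ge w_p(a)$ by definition. If $a_p$ is negative and $u$ lies in its region, every array in the supremum is a $p$-neighbor of $a$. Then $\psi_{p,a_{-p}}(u)\le-w_p(a)$, which gives the same inequality. Sum over $p$. ∎

Say that $g$ **$\eta$-covers** $h$ if $\Pr[\ell(g,z)=1,\ \ell(h,z)=0]\le\eta$. In that case,
$$L(g)\le L(h)+\eta,\qquad \operatorname{dist}(g,h)\le2\eta+L(h)-L(g).\tag{1}$$

**Lemma 11.** *There is $\Lambda_0\ge1$, depending only on the pair, with the following property. For every integer $j\ge1$ and every $t\ge1$, one can use at most $\Lambda_0tj^22^j$ examples to build a list $G$ of classifiers with $\ln|G|\le\Lambda_0tj^2$. For each fixed $h\in\mathcal H$, with probability at least $1-e^{-t}$, some member of $G$ $2^{-j}$-covers $h$.*

*Proof.* Let $q=\lceil1/\gamma_0\rceil$, and call $\psi_{p,b}^\theta$ with $\theta\in\Theta_q$ a *base classifier*. Consider any distribution on a finite realizable set $R$. An array of independent draws from it is shattered. By Lemma 10, some $\psi_{p,b}$ with entries of $b$ in $R$ has expected margin at least $\xi/B$. By Lemma 6, some base classifier has loss at most $1/2-\gamma_0$.

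Now boost, starting from uniform weights on a realizable multiset $R$. In each round, choose such a classifier for the current weights. Multiply the weights of its mistakes by $1+2\gamma_0$, and the other weights by $1-2\gamma_0$. The total weight is multiplied by at most $1-4\gamma_0^2$.

After $T$ rounds, an example on which the majority vote is not correct has been missed at least $T/2$ times. The fraction of such examples is therefore at most $(1-4\gamma_0^2)^{T/2}$. This is at most $2^{-j}/8$ for some $T\le\Lambda j$.

Draw $n$ examples. Let $G$ list all majority votes of $T$ base classifiers whose entries come from the sample, indexed by the sample positions they use. Then $|G|\le(Bqn^B)^T$. Take $R$ to be the sample points on which $h$ is correct. Some member of $G$ errs on at most $2^{-j}n/8$ of them.

Each member depends on at most $BT$ sample points. Suppose $BT\le n/2$, and condition on these points. If the member does not $2^{-j}$-cover $h$, a Chernoff bound shows that it has so few errors with probability at most $\exp(-2^{-j}n/16)$. For $n=\lceil\Lambda' tj^22^j\rceil$, we have $\ln|G|\le\Lambda tj^2\ln\Lambda'$. A union bound proves the lemma when $\Lambda'$ is large enough. ∎

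### 5.2 Improving on a large separated family

The members of these lists need not lie in $\mathcal H$, so we need a testable substitute for membership. Draw $B$ independent examples, and let $\operatorname{un}(f)$ be the probability that those on which $f$ is correct form an unrealizable set. For every $h\in\mathcal H$,
$$\operatorname{un}(f)\le B\operatorname{dist}(f,h).\tag{2}$$
Put $K(\alpha)=\lceil e(d+1)(4e/\alpha)^d\rceil+1$.

**Lemma 12.** *For each $\alpha\in(0,1]$ there are $\gamma(\alpha)>0$ and $\Lambda(\alpha)$, depending only on $\alpha$ and the pair, such that the following holds. Suppose we are given a set $\mathcal P$ of $K(\alpha)$ classifiers, with pairwise distances at least $\alpha$ and with $\operatorname{un}(f)\le\gamma(\alpha)$ for all $f\in\mathcal P$. For $t\ge1$, we can use $\Lambda(\alpha)t$ examples to find, with probability at least $1-e^{-t}$, a classifier of loss at most*
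$$\max_{f\in\mathcal P}L(f)-\gamma(\alpha).$$

*Proof.* Write $K=K(\alpha)$, and set $\tau=\alpha2^{-K-1}$ and $\gamma=\gamma(\alpha)=\gamma_0\tau^B/(8K)$.

*Step 1: shattered patterns.* Give each example $z=(x,y)$ a pattern $\pi(z)\in\{\pm1\}^{\mathcal P}$. Its coordinate at $f$ is $y$ if $f$ is correct on $z$, and $-y$ otherwise. Call a pattern *heavy* if it has probability at least $\tau$. The other patterns have total probability at most $\alpha/2$.

View each $f$ as the function $\pi\mapsto\pi_f$ on heavy patterns. These $K$ functions are $\alpha/2$-separated under the conditional distribution. A class of VC dimension at most $d$ has at most $e(d+1)(2e/\beta)^d$ members that are pairwise $\beta$-separated (Haussler, 1995). So $\mathcal P$ shatters $k=d+1$ heavy patterns $\pi^1,\dots,\pi^k$ in the usual sense.

*Step 2: prediction within one pattern.* Let $A$ be an array of independent examples. Let $\mathcal E$ be the event that, for each $c$, all entries of row $c$ have pattern $\pi^c$. Then $\Pr[\mathcal E]\ge\tau^B$.

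For each $g\in\{\pm1\}^k$, some $f\in\mathcal P$ has $\pi^c_f=g_c$ for all $c$. On $\mathcal E$, this $f$ is correct on exactly the entries $A_{c,i}$ labeled $g_c$. Hence
$$\Pr[A\text{ is not shattered}\mid\mathcal E]\le K\gamma\tau^{-B}\le\gamma_0.$$
The sum in Lemma 10 therefore has conditional expectation at least $\xi-(B+1)\gamma_0\ge\xi/2$. So some position $p=(c,i)$ has conditional expected margin at least $2\gamma_0$.

The entries remain independent given $\mathcal E$, and margins are at most $1$. It follows that, with probability at least $\gamma_0\tau^B$ over $A$, the score $\psi=\psi_{p,A_{-p}}$ satisfies
$$\mathbb E_z[M(\psi,z)\mid\pi(z)=\pi^c]\ge\gamma_0.\tag{3}$$

*Step 3: using this prediction without harming other patterns.* Define
$$\Psi(u)=\frac1K\Big(\sum_{f\in\mathcal P}f(u)+\psi(u)\,\mathbf 1\big[(f(u))_{f\in\mathcal P}=\pi^c\big]\Big).$$
This is a score, because the shattered pattern $\pi^c$ contains both signs.

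Fix $z=(x,y)$ and $u\in U_x$. Every $f$ satisfies $yf(u)\ge y\pi(z)_f=1-2\ell(f,z)$. If $(f(u))_f\ne\pi(z)$, one of these inequalities has a gap of $2$. The added term then leaves $Ky\Psi(u)$ at least $1$ above $\sum_f(1-2\ell(f,z))$. If $(f(u))_f=\pi(z)$, the added term is present exactly when $\pi(z)=\pi^c$. Taking the infimum over $u$ gives
$$K\,M(\Psi,z)\ge\sum_{f\in\mathcal P}(1-2\ell(f,z))+\mathbf 1[\pi(z)=\pi^c]\,M(\psi,z).$$
By (3), $M(\Psi)\ge1-2\max_{\mathcal P}L+8\gamma$. Lemma 6 gives $\theta\in\Theta_{\lceil1/\gamma\rceil}$ with $L(\Psi^\theta)\le\max_{\mathcal P}L-3\gamma$.

*Step 4: finding the classifier.* Draw $\lceil(t+1)/(\gamma_0\tau^B)\rceil$ arrays. For each, list $\Psi^\theta$ for every choice of position, nonconstant pattern and grid threshold. The list contains a classifier as in Step 3 except with probability $e^{-t-1}$. Estimate all losses in the list to within $\gamma$, with failure probability $e^{-t-1}$, and return the empirical minimizer. ∎

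### 5.3 Chaining with one-sided covers

A cover of $h$ need not be close to $h$, which obstructs ordinary chaining. By (1), however, a cover that is far from $h$ has smaller loss than $h$. The next lemma uses this gain to pay for the distance.

**Lemma 13.** *Let $G_0,\dots,G_J$ be finite lists with $|G_0|=1$, and let $t\ge1$. For $j\ge1$, put*
$$b_j=\ln(|G_{j-1}||G_j|)+t+j,\qquad \kappa_j=\sqrt{2^jb_j/n}.$$
*Suppose that $\sum_j\kappa_j\le1/8$ and that each $G_j$ contains a $2^{-j}$-cover of the same classifier $h$. From $n$ fresh examples we can find, with probability at least $1-2e^{-t}$, a classifier of loss at most*
$$L(h)+2^{-J}+20R,\qquad\text{where } R=\sum_{j=1}^J\sqrt{2^{-j}b_j/n}.$$

*Proof.* For $(g,g')\in G_{j-1}\times G_j$, let $D=\ell(g',z)-\ell(g,z)$ and $Y=D+\kappa_j|D|$. The *cost* of this link is the empirical mean $\hat Y$. Among all chains in $G_0\times\dots\times G_i$ with $0\le i\le J$, choose one of least total cost. Output its last element $\hat g$.

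For $|u|\le1/2$, we have $e^{u-u^2}\le1+u$ and $e^u\le1+u+u^2$. Hence
$$\mathbb Ee^{-\kappa_jY}\le e^{-\kappa_j\mathbb ED},\qquad \mathbb Ee^{\kappa_jY}\le e^{\kappa_j\mathbb ED+3\kappa_j^2\mathbb E|D|}.$$
Note that $b_j/(\kappa_jn)=2^{-j}\kappa_j$, and that these numbers sum to $R$. By Markov's inequality and a union bound, with probability at least $1-2e^{-t}$ every link satisfies
$$\mathbb ED-2^{-j}\kappa_j\le\hat Y\le\mathbb ED+3\kappa_j\operatorname{dist}(g,g')+2^{-j}\kappa_j.\tag{4}$$

Let $g_j\in G_j$ be the covers of $h$, and let $g_i$ have the least loss among them. Put $\Gamma=L(h)+2^{-J}-L(g_i)$. By (1), we have $\Gamma\ge0$ and $\operatorname{dist}(g_{j-1},g_j)\le6\cdot2^{-j}+2\Gamma$.

Compare the chosen chain with $(g_0,\dots,g_i)$. The terms $\mathbb ED$ telescope, so (4) gives
$$L(\hat g)\le L(g_i)+2R+3\sum_j\kappa_j(6\cdot2^{-j}+2\Gamma)\le L(g_i)+20R+\Gamma.$$
The right side equals $L(h)+2^{-J}+20R$. ∎

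### 5.4 Our algorithm

Choose $j_0\ge1$ such that
$$\sum_{j>j_0}\sqrt{\Lambda_0j^32^{-j}}\le1.\tag{5}$$
Put $K_j=K(2^{-j-2})$ and $\gamma=\min_{1\le j\le j_0}\gamma(2^{-j-2})$. Let $\eta$ be a power of two with $\eta\le\min\{2^{-j_0-2},\gamma/(6B)\}$. These parameters depend only on the pair. Finally, set $t=\ln(6/\delta)$ and $J=\lceil\log_2(4/\epsilon)\rceil$. We take $\epsilon$ small enough that $J>j_0$.

> **Algorithm 1.** Every use of data is on a fresh sample.
>
> 1. Build a list $\mathcal F$ at scale $\eta$ using Lemma 11. Estimate $L$, $\operatorname{dist}$ and $\operatorname{un}$ on $\mathcal F$ to within $\eta$. Let $\hat f$ minimize $\hat L$.
> 2. Let $\mathcal G=\{f\in\mathcal F:\hat L(f)\le\hat L(\hat f)+3\eta,\ \widehat{\operatorname{un}}(f)\le5B\eta\}$. If $\mathcal G$ is empty, output $\hat f$.
> 3. For $1\le j\le j_0$, let $G_j$ be a maximal subset of $\mathcal G$ whose estimated pairwise distances exceed $2^{-j-1}$.
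> 4. If $|G_j|\ge K_j$ for some $j$, apply Lemma 12 to $K_j$ of its members to obtain $\hat g$.
> 5. Otherwise, set $G_0=\{\hat f\}$. For $j_0<j\le J$, build $G_j$ using Lemma 11 with $t+j$ in place of $t$. Apply Lemma 13 with $n=\lceil C(d+t)/\epsilon^2\rceil$ to obtain $\hat g$.
> 6. Estimate $L(\hat f)$ and $L(\hat g)$ to within $\epsilon/8$, and output the classifier with the smaller estimate.

### 5.5 Proof of Theorem 1

Proposition 9 gives the lower bound, and shows that pairs with $\mathsf{ns}=\infty$ are not learnable.

If $\mathsf{ns}=0$, then $\mathsf{rs}=0$, so no two individually realizable examples conflict. Predict $+1$ on the regions of all individually realizable positive examples, and $-1$ elsewhere. This classifier is correct wherever any hypothesis is, so no data is needed.

It remains to analyze Algorithm 1. Fix $h\in\mathcal H$ with $L(h)\le\mathrm{OPT}+\epsilon/4$. Allow failure probability $e^{-t}$ for each of the two estimation steps. Together with the failures in Lemmas 11–13, the total is at most $6e^{-t}=\delta$. Assume that none occurs.

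If $L(\hat f)\le L(h)$, the output has loss at most $\mathrm{OPT}+\epsilon/2$. So suppose that $L(\hat f)>L(h)$, and let $f_0\in\mathcal F$ be an $\eta$-cover of $h$.

Since $L(f_0)\ge L(\hat f)-2\eta$, inequality (1) gives $\operatorname{dist}(f_0,h)\le4\eta$. By (2), $\widehat{\operatorname{un}}(f_0)\le5B\eta$. Also, $\hat L(f_0)\le L(h)+2\eta\le\hat L(\hat f)+3\eta$. Therefore $f_0\in\mathcal G$. Moreover, every $f\in\mathcal G$ satisfies
$$L(f)\le\hat L(f_0)+4\eta\le L(h)+6\eta,\qquad \operatorname{un}(f)\le6B\eta\le\gamma.$$

Suppose step 4 applies. The true distances in $G_j$ are at least $2^{-j-2}$, so Lemma 12 gives $L(\hat g)\le L(h)+6\eta-\gamma\le L(h)$.

Suppose instead that step 5 applies. For $1\le j\le j_0$, maximality gives a member of $G_j$ within distance $2^{-j-1}+\eta$ of $f_0$. This member $2^{-j}$-covers $h$. For $j>j_0$, Lemma 11 supplies the cover. Since $\ln K_j\le Cdj$,
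$$b_j\le C(d+t)j\quad(j\le j_0),\qquad b_j\le C\Lambda_0(d+t)j^3\quad(j>j_0).$$
By (5), $R\le C\sqrt{(d+t)/n}$ with a *universal* constant. A large universal constant in step 5 thus ensures $20R\le\epsilon/4$.

Furthermore, $\sum_j\kappa_j\le C\epsilon\sqrt{\Lambda_0J^32^J}$, which tends to $0$ with $\epsilon$, uniformly in $\delta$. For small $\epsilon$, Lemma 13 gives $L(\hat g)\le L(h)+\epsilon/2$. In either case, the output of step 6 has loss at most $\mathrm{OPT}+\epsilon$.

Lemma 13 and step 6 use $O((d+t)/\epsilon^2)$ examples, with a universal constant. Everything else uses at most $\Lambda tJ^32^J$ examples. This is at most $t/\epsilon^2$ once $\epsilon\le\epsilon_0(\mathcal H,U)$. ∎

## 6 Properly Learnable Pairs

### 6.1 The two dimensions coincide

The following is part 1 of Theorem 2.

**Proposition 14.** *If $(\mathcal H,U)$ is properly learnable in the realizable case, then $\mathsf{ns}=\mathsf{rs}$.*

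*Proof.* Let $1\le k\le\mathsf{ns}$ and $\eta=1/(16k^22^k)$. Choose $m_0$ so that the proper learner has expected loss at most $\eta/2$ from $m_0$ realizable examples. Draw $A$ from a $(k,N,\xi)$-box, and independently draw a sequence $I$ of $n$ uniform positions.

Say that a position $(c,i)$ *agrees* with $g\in\{\pm1\}^k$ if its label is $g_c$. Let $h_g$ be the learner's output on the first $m_0$ sampled entries that agree with $g$. If there are too few, let $h_g$ be a fixed hypothesis.

Choose $n$, depending only on $m_0$ and $\eta$, so that there are enough such entries with probability at least $1-\eta/2$ whenever at least an $\eta$ fraction of positions agree with $g$. The agreeing entries form a realizable set. So, in all cases, the expected fraction of positions that agree with $g$ and are missed by $h_g$ is at most $\eta$.

Call a position *bad* if this happens there for some $g$. A uniform position $p_c$ in row $c$ is bad with probability at most $k2^k\eta=1/(16k)$.

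For each $c$, draw $A^{(c)}$ given $A$ from the coupling at $p_c$, independently of $I$ and of the learner's randomness. Using the same $I$ and randomness on $A^{(c)}$, the position $p_c$ is again bad with probability at most $1/(16k)$. Hence, with probability at least $7/8-k\xi-kn/N$, the following hold for all $c$:

- $p_c$ does not occur in $I$;
- $A$ and $A^{(c)}$ are $p_c$-neighbors;
- $p_c$ is bad in neither array.

For suitable $N$ and $\xi$, this probability is positive. On this event, all the arrays produce the same hypotheses $h_g$. These hypotheses robustly shatter the conflicting pairs $(A_{p_c},A^{(c)}_{p_c})$, so $\mathsf{rs}\ge k$. ∎

### 6.2 Slack

For part 2, we need a quantitative form of the dichotomy in Section 5. We may assume $r=\mathsf{rs}\ge1$, since Section 5.5 shows that no data is needed when $\mathsf{rs}=0$.

Fix a finite $\mathcal F\subseteq\mathcal H$. For a distribution $\rho$ on $\mathcal F$, let $\rho(z)$ be the probability that $f\sim\rho$ is correct on $z$. Functions of $f$, such as $L$, extend to $\rho$ by averaging.

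A **partner** of $z$ is either a conflicting example or a dummy example on which every classifier has loss $1$. Define the **slack**
$$s(\rho,z)=\min_{z'}\mathbb E_{f\sim\rho}[\ell(f,z)\ell(f,z')]=1-\rho(z)-\max_{z'}\rho(z'),$$
where $z'$ ranges over the partners of $z$. Put $s(\rho)=\mathbb E\,s(\rho,z)$, which is concave in $\rho$. For $\mathcal G\subseteq\mathcal F$, let $\sigma(\mathcal G)$ be the supremum of $s(\rho)$ over distributions on $\mathcal G$.

Slack can be converted into accuracy. Let $\rho^y(u)=\max\{\rho((x,y)):u\in U_x\}$, with value $0$ for the empty set, and put $\psi_\rho=\rho^{+}-\rho^{-}$.

**Lemma 15.** *Some $\theta$ satisfies $L(\psi_\rho^\theta)\le L(\rho)-s(\rho)/2$.*

*Proof.* We have $M(\psi_\rho,z)\ge\rho(z)-\max_{z'}\rho(z')=2\rho(z)-1+s(\rho,z)$. Apply Lemma 6. ∎

Conversely, a class with little slack behaves like a class of VC dimension $r$. We prove this in Appendix A.

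**Lemma 16.** *Let $\mathcal G\subseteq\mathcal F$ be nonempty, let $t\ge1$, and put $\lambda=(\ln|\mathcal G|+t)/n$. With probability at least $1-e^{-t}$ over $n$ examples,*
$$\max_{f\in\mathcal G}|L(f)-\hat L(f)|\le C\Big(\sqrt{(r+t)/n}+\lambda+\sqrt{\sigma(\mathcal G)\lambda}\Big).$$

### 6.3 Our algorithm

The learner modifies the RERM objective by rewarding slack.

> **Algorithm 2.** The input is $\mathcal F$ and three independent samples of size $n$.
>
> 1. On the first sample, compute $\hat\Delta(f)=\hat L(f)-\min_{\mathcal F}\hat L$. Set $w_1\equiv1$.
> 2. For each $z_i$ in the second sample, let $\rho_i\propto w_i$, and let $z_i'$ be a partner attaining $s(\rho_i,z_i)$. Update
> $$w_{i+1}(f)=w_i(f)\Big(1+\tfrac18\ell(f,z_i)\ell(f,z'_i)-\tfrac12\hat\Delta(f)\Big).$$
> 3. Let $\bar\rho=\frac1n\sum_{i=1}^n\rho_i$. Output the classifier $\psi_{\bar\rho}^\theta$ of least loss on the third sample.

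**Lemma 17.** *Fix the first sample and a distribution $\rho^*$ on $\mathcal F$. With probability at least $1-2e^{-t}$,*
$$2\hat\Delta(\bar\rho)-\tfrac12s(\bar\rho)\le4\hat\Delta(\rho^*)-\tfrac18s(\rho^*)+5(\ln|\mathcal F|+t)/n.$$

*Proof.* Let $W_i=\sum_fw_i(f)$. Given the past, $W_{i+1}/W_i$ has mean $1+s(\rho_i)/8-\hat\Delta(\rho_i)/2$. Apply $1+u\le e^u$, Markov's inequality and the concavity of $s$. With probability at least $1-e^{-t}$,
$$\ln W_{n+1}\le\ln|\mathcal F|+t+n\big(s(\bar\rho)/8-\hat\Delta(\bar\rho)/2\big).$$

For $a\in[0,1]$ and $b\in[0,1/2]$, we have $\ln(1+a-b)\ge a/2-2b$. Therefore
$$\ln W_{n+1}\ge\mathbb E_{f\sim\rho^*}\ln w_{n+1}(f)\ge\tfrac1{16}\sum_is(\rho^*,z_i)-n\hat\Delta(\rho^*).$$
Every $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. So the sum is at least $ns(\rho^*)/2-t$ with probability at least $1-e^{-t}$. Combine the two bounds and multiply by $4/n$. ∎

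### 6.4 Proof of Theorem 2

Only part 2 remains. Put $t=\ln(5/\delta)$.

*A finite subclass.* Draw $\lceil C(\mathsf{rv}\ln(e/\epsilon)+t)/\epsilon\rceil$ examples, and let $\mathcal F$ contain one hypothesis for each loss pattern on them. Sauer's lemma gives $\ln|\mathcal F|=O(\mathsf{rv}\ln(e/\epsilon)+t)$.

Fix $h$ with $L(h)\le\mathrm{OPT}+\epsilon/4$. The sets $\{z:\ell(f,z)\ne\ell(h,z)\}$, for $f\in\mathcal H$, have VC dimension $\mathsf{rv}$. By the $\epsilon$-net theorem, with probability at least $1-e^{-t}$ the sample meets all such sets of mass at least $\epsilon/4$. The best $f^*\in\mathcal F$ then satisfies $L(f^*)\le\mathrm{OPT}+\epsilon/2$. Run Algorithm 2 on $\mathcal F$.

*Localization.* For a large universal constant $C_1$ and $j\ge0$, define
$$\Delta(f)=L(f)-L(f^*),\qquad \beta=\sqrt{\frac{r+t}{n}}+\frac{\ln|\mathcal F|+t}{n},\qquad \alpha_j=2^jC_1\beta.$$
Let $\mathcal G_j=\{f\in\mathcal F:\Delta(f)\le\alpha_j\}$. Let $J\ge0$ be least such that $\sigma(\mathcal G_j)\le96\alpha_j$ for all $j\ge J$. It exists because $\sigma\le1$. Put $\alpha=\alpha_J$.

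Apply Lemma 16 to each $\mathcal G_j$ with $j\ge J$, using $t+j$ in place of $t$. Note that $(1+j)\beta\le\alpha_j/C_1$. With probability at least $1-e^{-t}$, all these classes satisfy
$$\max_{\mathcal G_j}|L-\hat L|\le C\alpha_j\big(1/C_1+\sqrt{96/C_1}\big)\le\alpha_j/8.$$
For a given $f$, take the least $j\ge J$ with $f\in\mathcal G_j$. Then $\alpha_j\le\max\{\alpha,2\Delta(f)\}$, so
$$|\Delta(f)-(\hat L(f)-\hat L(f^*))|\le\Delta(f)/2+\alpha/4.$$
In particular, $\hat\Delta(f^*)\le\alpha/4$. It follows that all $f\in\mathcal F$ satisfy
$$\Delta(f)\le2\hat\Delta(f)+\alpha/2,\qquad \hat\Delta(f)\le\tfrac32\Delta(f)+\alpha/2.$$
Together with Lemma 17, this gives, for any $\rho^*$ fixed in advance,
$$\Delta(\bar\rho)-\tfrac12s(\bar\rho)\le\tfrac52\alpha+6\Delta(\rho^*)-\tfrac18s(\rho^*)+5\beta.\tag{6}$$

*The dichotomy.* If $J=0$, let $\rho^*$ be the point mass at $f^*$. The right side of (6) is then $O(\beta)$.

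If $J\ge1$, minimality of $J$ gives $\rho^*$ on $\mathcal G_{J-1}$ with $s(\rho^*)>48\alpha$. Since $\Delta(\rho^*)\le\alpha/2$, the right side of (6) is at most $5\beta$. In both cases $\rho^*$ depends only on $\mathcal D$ and $\mathcal F$, as Lemma 17 requires.

By Lemma 15, some threshold of $\psi_{\bar\rho}$ has loss at most $L(f^*)+O(\beta)$. For each label, the loss is monotone in $\theta$, so the loss class of the thresholds has VC dimension at most $2$. Step 3 therefore loses only $O(\sqrt{t/n})$, with probability at least $1-e^{-t}$.

The total failure probability is at most $5e^{-t}=\delta$. Taking $n=\lceil C((r+t)/\epsilon^2+\ln|\mathcal F|/\epsilon)\rceil$ completes the proof. ∎

## Appendix A: Details for the proof of Lemma 16

Two partial binary functions **clash** at a point if both are defined there and their values differ. A family of partial functions shatters a set if it realizes every total binary labeling of that set. The next lemma is the disambiguation argument of Alon et al. (2021). We include the proof because we need the dependence on $n/r$.

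**Lemma 18.** *Let $n\ge r\ge1$, and let $Q$ be a nonempty family of partial binary functions on $[n]$ that shatters no $r+1$ points. If every two members clash somewhere, then $\ln|Q|\le2r\ln^2(en/r)$.*

*Proof.* The *strength* of a family is the number of sets it shatters. It lies between $1$ and $(en/r)^r$ for every nonempty subfamily of $Q$.

Fix a coordinate $i$, and consider the two subfamilies taking the values $0$ and $1$ at $i$. A set shattered by either one avoids $i$. A set shattered by both remains shattered by the whole family after adding $i$. So their strengths sum to at most the strength of the whole family.

To encode a member, scan the coordinates while maintaining a subfamily, initially $Q$. At each coordinate, predict the value whose restriction has greater strength, breaking ties in a fixed way. If the member takes the opposite value, record the coordinate and restrict to that value.

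Each restriction at least halves the strength, so at most $q=\lfloor r\log_2(en/r)\rfloor$ coordinates are recorded. The recorded set determines a total function extending the member. Clashing members therefore have different records. Since $q\ge r$, there are at most $(en/r)^q$ records. ∎

**Lemma 19.** *Let $0<\alpha\le1$ and $\alpha\ge8\sigma(\mathcal G)$. If $\mathcal P\subseteq\mathcal G$ has pairwise distances at least $\alpha$, then $\ln|\mathcal P|\le Cr\ln^2(e/\alpha)$.*

*Proof.* Let $\rho$ be uniform on $\mathcal P$, and for each $z$ choose a partner $z'$ attaining $s(\rho,z)$. Associate to each $f$ a partial function. Its value at $z$ is $0$ if $f$ is correct on $z$, is $1$ if $f$ is correct on $z'$, and is undefined otherwise. By Definition 5, these functions shatter no $r+1$ points.

The average probability of being undefined is $s(\rho)\le\alpha/8$. So a subset $\mathcal P'$ containing at least half of $\mathcal P$ has this probability at most $\alpha/4$. Where defined, the partial function equals $\ell(f,z)$. Any two members of $\mathcal P'$ therefore clash with probability at least $\alpha/2$.

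Put $a=\ln|\mathcal P'|$. We may assume $a>r$. Draw $n=\lceil4a/\alpha\rceil$ examples. The probability that some pair never clashes is at most $\binom{|\mathcal P'|}{2}e^{-n\alpha/2}<1$. Lemma 18 now gives
$$a/r\le2\ln^2\big(5ea/(r\alpha)\big),$$
which implies $a/r=O(\ln^2(e/\alpha))$. ∎

*Proof of Lemma 16.* We may assume $\lambda\le1$. Put $\beta_0=\sqrt{(r+t)/n}$ and $\sigma=\sigma(\mathcal G)$. Let $J\ge0$ be the largest integer with $2^{-J}\ge\max\{8\sigma,\beta_0^2\}$, or $0$ if there is none.

For $j\le J$, let $\mathcal N_j$ be a maximal subset of $\mathcal G$ with pairwise distances exceeding $2^{-j}$. Then $|\mathcal N_0|=1$, and Lemma 19 gives $\ln|\mathcal N_j|\le Crj^2$. For $f\in\mathcal G$, choose $f_j\in\mathcal N_j$ within distance $2^{-j}$ of $f$. We bound $L-\hat L$ along the chain $f_0,\dots,f_J,f$.

Hoeffding's inequality bounds the deviation at $f_0$ by $C\beta_0$. The loss difference on link $j$ has second moment at most $3\cdot2^{-j}$. Bernstein's inequality and a union bound over the possible links bound its deviation by
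$$C(j2^{-j/2}\beta_0+j^2\beta_0^2)\le Cj^22^{-j/2}\beta_0,$$
except with probability $e^{-t-j-1}$. These bounds sum to $O(\beta_0)$.

There are at most $|\mathcal G|$ final links, each with second moment at most $2^{-J}\le16\sigma+2\beta_0^2$. Their deviations are at most $C(\sqrt{\sigma\lambda}+\beta_0+\lambda)$. Allowing failure probability $e^{-t}/4$ for each of the first and last bounds proves the lemma. ∎

## Appendix B: Proof of Theorem 3

Both parts use the same construction. Let $E$ be a countable set of *sites*, located at distinct multiples $o_p$ of $10$. A *tag* is a finitely supported function $b:E\to\{0,1\}$. Fix an injection $\iota$ from tags to $(0,1)$. The *tagged example* with site $p$, label $y$ and tag $b$ is $(o_p+\iota(b),y)$. Its region contains $o_p$. Two tagged examples conflict exactly when they have the same site and opposite labels.

A **configuration** is a finite set of tagged examples at distinct sites such that every two of them satisfy the Popescu–Rohrlich relation
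$$b_p(p')\oplus b_{p'}(p)=\mathbf 1[y_p=y_{p'}=+1].\tag{7}$$

**Hypotheses.** A *background* is a classifier that is constant on each interval $[10i-5,10i+5)$. We will specify countably many pairs $(S,\phi)$, where $S$ is a configuration and $\phi$ is a background that is correct on $S$. Assign distinct cosets of $\mathbb Q$ in $\mathbb R$ to these pairs.

Define $h_{S,\phi}$ by reversing the sign of $\phi$ on those points of its coset that lie outside the regions of $S$. Every interval of length $2$ other than these regions contains both values of $h_{S,\phi}$. So $h_{S,\phi}$ is correct on exactly the examples in $S$.

**No two pairs are robustly shattered.** Two such pairs would lie at distinct sites, and (7) would hold for all four choices of one example from each pair. Add these four equations modulo $2$. Each tag bit occurs twice, so the left sides sum to $0$. The right sides sum to $1$, a contradiction. Hence $\mathsf{rs}\le1$.

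**Flips.** For finite $E'\subseteq E$, let $V(E')$ be the set of configurations that occupy exactly $E'$ and whose tags are supported on $E'$. This set is finite. It is nonempty, since it contains the configuration with negative labels and zero tags.

To *flip* $p\in E'$, reverse $y_p$, and add $\mathbf 1[y_{p'}=+1]$ to $b_p(p')$ modulo $2$ for every other $p'\in E'$. This is an involution of $V(E')$. It replaces the example at $p$ by a conflicting one and fixes all the others. In both classes below, such conflicting examples are individually realizable, so $\mathsf{rs}=1$.

**Part 1.** Take $E=[k]\times\mathbb N$. For each $g\in\{\pm1\}^k$, fix a background $\phi_g$ equal to $g_c$ around every site $(c,i)$. Let $\mathcal H$ consist of all $h_{S,\phi_g}$ for which $\phi_g$ is correct on $S$.

Subsets of configurations are configurations, so every member of $V([k]\times[N])$ is a shattered array. The flips show that the uniform distribution on this set is a $(k,N,0)$-box. Hence $\mathsf{ns}\ge k$.

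On any $n$ points, at most $n$ hypotheses differ from their backgrounds, since the cosets are disjoint. Shattering these points requires $2^n\le2^k+n$, so $\mathsf{vc}\le k+1$.

**Part 2.** Take $E=\{0,\dots,k\}$. To each $S\in V([k])$, add the example $z_0$ at site $0$ with negative label and zero tag. This is again a configuration. Let $\mathcal H$ contain one hypothesis for each of these configurations. A set shattered by the loss class is realizable and cannot contain $z_0$, so $\mathsf{rv}\le k$.

Choose $S\in V([k])$ uniformly. Let $\mathcal D$ spread mass $8\epsilon$ uniformly on $S$ and put the rest on $z_0$, so that $\mathrm{OPT}=0$. Suppose the learner receives at most $k/(64\epsilon)$ examples. By Markov's inequality, with probability at least $3/4$ at least $k/2$ sites of $S$ are unseen.

The flips show that, given the sample, the unseen labels are independent and uniform. With conditional probability at least $1/2$, the output is therefore wrong at $o_p$ for at least half of the unseen sites. Its loss is thus at least $2\epsilon$ with probability at least $3/8>1/3$. The same holds for some fixed $S$, which proves the claim. ∎
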